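# The Distribution of Post-Model-Selection Estimators in Autoregressions When Too Few Lags Are Selected

Claude

*Autonomous unpublished manuscript*

**Abstract**

For normal regression with non-stochastic regressors, Leeb and Pötscher (2003) found the distribution of a post-model-selection estimator conditional on selecting an incorrect model. We treat lag selection in a Gaussian autoregression with fixed maximal lag and zero presample values. We first obtain a closed-form approximation to the density of the sufficient statistic. Its relative error does not depend on the parameters and vanishes locally uniformly. For the usual least-squares selection rules this yields total variation approximations conditional on any selected order, uniformly over compact sets of stable coefficient vectors. For stable coefficients we also obtain the large deviation principle for least squares in every order and the exact exponent of the underfitting probability.

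If one lag is omitted, the estimator remains conditionally consistent for its pseudo-true value. If two are omitted, it can have the opposite sign. If three are omitted, selection can force a burst in which the last few observations carry a positive fraction of the sum of squares. Sequential testing, AIC and BIC then miss the optimal error exponent, which a simple modification attains.

*Mathematics Subject Classification:* 62M10, 62E20, 60F10
*JEL-Classification:* C22, C52

## 1 Introduction

The lag length of an autoregression is usually chosen from the same data that are then used to estimate its coefficients. Pötscher (1991) derived the asymptotic distribution of such post-model-selection estimators, in a framework that includes dependent data, conditional on selecting a correct model. Conditioning on an incorrect model is harder, because the probability of that event tends to zero. Leeb and Pötscher (2003) overcame this difficulty for normal linear regression with non-stochastic regressors. They obtained an approximation to the conditional distribution that is uniform over bounded sets of regression parameters. In particular, the estimator stays within $O(n^{-1/2})$ of its pseudo-true value, even if the selected model is exponentially unlikely.

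Their argument rests on exact independence properties of least-squares estimators, and they ask how far the result extends (Remark 6.6(ii); our numbering follows their version of March 2000). Vanishing selection probabilities remain an obstacle in the later literature on conditional inference, reviewed by Neufeld, Perry and Witten (2026); see Rasines and Young (2023, Section 3.2), and Panigrahi (2018) for selection based on part of the sample. For autoregressions there are two specific difficulties:

- The regressors are random and are themselves distorted by the conditioning. An approximation with small *relative* error is needed, far out in the tails. The classical approximations of this kind concern circular or modified serial correlations (Daniels (1956)) or first-order models (Phillips (1978), Lieberman (1994)).

- Large deviations of Gaussian quadratic forms are sensitive to boundary terms and need not be governed by Kullback–Leibler divergence; see Bryc and Dembo (1997) and Zamparo and Semeraro (2023). Bercu, Gamboa and Rouault (1997) found the rate function of least squares in the first-order model. We know of no corresponding result for general order. Boucheron and Gassiat (2006) proved that underfitting exponents are positive, and optimal in certain situations, without determining them in general.

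We resolve both difficulties by running the autoregression backwards in time. With zero presample values the backward least-squares fit is always stable, even when the forward fit is explosive. Every regular value of the sufficient statistic is therefore a typical value for some stable backward process. The change-of-measure device of Durbin (1980) then gives an explicit density approximation (Theorem 3.2). Its exponential part is the likelihood ratio times $(1+\ell)^{-n/2}$, where $\ell$ is the leverage of the first out-of-sample observation.

From this we derive the autoregressive counterpart of the uniform approximation of Leeb and Pötscher (Theorem 4.1). Its implications differ sharply from those for fixed regressors (Theorem 4.4). In particular, the most likely way to select too few lags can be a burst of size $\sqrt n$ at the end of the sample. This gives a negative answer to the question whether the standard least-squares rules always have the optimal underfitting exponent, and it shows how to repair them (Theorem 5.1).

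Section 2 introduces the model and the selection rules. Section 3 treats the sufficient statistic. Conditional distributions are studied in Section 4 and selection probabilities in Section 5. Section 6 collects remarks, and Section 7 concludes. All proofs are in the appendices.

## 2 The Model and the Estimators

Let

$$y_t=\theta_1y_{t-1}+\dots+\theta_Py_{t-P}+\epsilon_t\quad(1\le t\le n),\qquad y_t=0\quad(t\le0),\tag{1}$$

where the $\epsilon_t$ are independent $N(0,\sigma^2)$, $P\ge1$ is fixed, and $n>2P$. For $a\in\mathbf R^P$ put $A_a(z)=1-\sum_ja_jz^j$. We call $a$ *stable* if $A_a$ has no zero in $|z|\le1$. Let $M_p=\{a:a_{p+1}=\dots=a_P=0\}$, and let $p_0(\theta)$ be the smallest $p$ with $\theta\in M_p$.

Regress $y_t$ on $y_{t-1},\dots,y_{t-p}$ over $t=1,\dots,n$. Denote the coefficient vector by $\hat\theta(p)$ and the residual sum of squares by $n\Omega_p$. We abbreviate $\hat\theta=\hat\theta(P)$ and $\Omega=\Omega_P$. For stable $\theta$, the probability limit $\mu(p)$ of $\hat\theta(p)$ is the *pseudo-true value*. It is the coefficient vector of the best linear predictor from $p$ lags in the stationary version of (1).

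Throughout, $\hat p\in\{0,\dots,P\}$ is a measurable function of $n$ and the ratios $\Omega_j/\Omega$. We assume that, for some $c>0$ and $\delta_n\to0$ and all $p$,

$$\hat p=p\ \Longrightarrow\ \Omega_p\le(1+\delta_n)\Omega,\qquad\qquad \Omega_p\le(1+c/n)\Omega\ \Longrightarrow\ \hat p\le p.\tag{2}$$

The post-model-selection estimator $\tilde\theta$ is $\hat\theta(\hat p)$ padded with zeros. We write $\pi_{n,\theta,\sigma}(p)=P_{n,\theta,\sigma}(\hat p=p)$.

Condition (2) covers the standard rules. Let $T_j$ be the $t$-statistic of the last coefficient in the regression of order $j$, with variance estimator $n\Omega/(n-P)$, so that

$$T_j^2=(n-P)(\Omega_{j-1}-\Omega_j)/\Omega .$$

*Sequential testing* selects the largest $j$ with $|T_j|\ge c_j$, and selects $0$ if there is none. For fixed $0<c_j<\infty$ it satisfies (2) with $\delta_n=\sum_jc_j^2/(n-P)$ and any positive $c<\min_j c_j^2$.

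Minimizers of $\log\Omega_j+jC_n/n$, where $\inf_n C_n>0$ and $C_n=o(n)$, satisfy (2) with $1+\delta_n=e^{PC_n/n}$ and any positive $c<\inf_n C_n$. These include AIC and BIC.

An integral without indicated domain or measure is taken over the unit circle with respect to normalized arc length. The standard basis vectors are $e_1,\dots,e_P$.

## 3 The Finite-Sample Distribution of the Sufficient Statistic

Let $G_{ij}=n^{-1}\sum_{t=1}^ny_{t-i}y_{t-j}$ for $0\le i,j\le P$, and let $v=n^{-1/2}(y_n,\dots,y_{n-P+1})'$. Writing $r=(r_0,\dots,r_P)'$ for the first column of $G$, we have

$$G_{0j}=G_{j0}=r_j,\qquad G_{ij}=G_{i-1,j-1}-v_iv_j\quad(1\le i,j\le P).\tag{3}$$

Thus $S_n=(r,v)$ is sufficient. For any $s=(r,v)\in\mathbf R^{2P+1}$ define $G(s)$ by (3), and let $\mathcal S$ be the open set on which $G(s)$ is positive definite. Since $y_1\neq0$ almost surely, $S_n\in\mathcal S$ almost surely.

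We regard all regression quantities, and $\hat p$, as functions on $\mathcal S$. Let $\Gamma=(G_{ij})_{1\le i,j\le P}$ be the moment matrix of the regressors, and put

$$\Gamma^+=(G_{ij})_{0\le i,j<P}=\Gamma+vv',\qquad \ell=v'\Gamma^{-1}v.$$

The *backward regression* is that of $y_{t-P}$ on $y_t,\dots,y_{t-P+1}$. Denote its coefficients by $b=(b_0,\dots,b_{P-1})'$ and its residual mean square by $\omega$. Put $\beta(z)=z^P-\sum_ib_iz^i$. This is the characteristic polynomial of the matrix $F$ with rows $e_2',\dots,e_P',b'$. Let $\mathcal B$ be the bounded open set of those $b$ for which all zeros of $\beta$ lie in $|z|<1$.

**Lemma 3.1** *The map $s\mapsto(b,\omega,v)$ is a diffeomorphism of $\mathcal S$ onto $\mathcal B\times(0,\infty)\times\mathbf R^P$. Moreover, $\omega=\Omega/(1+\ell)$ and*

$$\Gamma^+=\Gamma^\circ+\sum_{k\ge0}F^kvv'F'^k,\qquad\text{where}\quad\Gamma^\circ=\omega\sum_{k\ge0}F^ke_Pe_P'F'^k.\tag{4}$$

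Define a measure and a function on $\mathcal S$ by

$$\lambda(ds)=\frac1{\sqrt2\,\omega^{1+P/2}}\left(\frac{\det\Gamma^+}{\det\Gamma^\circ}\right)^{1/2}db\,d\omega\,dv,$$

$$I_{\theta,\sigma}(s)=\frac{(\hat\theta-\theta)'\Gamma(\hat\theta-\theta)}{2\sigma^2}+\frac12\left(\frac\Omega{\sigma^2}-1-\log\frac\Omega{\sigma^2}\right)+\frac12\log(1+\ell).\tag{5}$$

**Theorem 3.2** *For all sufficiently large $n$, every $\theta\in\mathbf R^P$ and every $\sigma>0$, the statistic $S_n$ has the $\lambda$-density*

$$\kappa_n(s)\left(\frac n{2\pi}\right)^{P+1/2}\exp\{-nI_{\theta,\sigma}(s)\}.\tag{6}$$

*The factor $\kappa_n$ does not depend on $(\theta,\sigma)$, and $\kappa_n\to1$ uniformly on compact subsets of $\mathcal S$.*

The first two terms in (5) form the usual log-likelihood ratio per observation. The third is the cost of a large terminal value. Paying this cost can be worthwhile, because a terminal burst changes $\Gamma$ and can thereby reduce the first term. The next result says exactly when this happens at a stable value of the estimator.

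For stable $a$, let $\Phi$ be the matrix with rows $a',e_1',\dots,e_{P-1}'$, and put

$$\Gamma_a(v)=\sum_{k\ge0}\Phi^k(e_1e_1'-vv')\Phi'^k .$$

Write $A_\theta/A_a=\sum_{j\ge0}g_jz^j$ and $\gamma=\sum_{j\ge0}g_j^2$. Let $\|H\|$ be the operator norm of the Hankel matrix $H=(g_{i+j-1})_{i,j\ge1}$.

**Theorem 3.3** *Let $\theta$ be stable.*

*(a) $S_n$ satisfies the large deviation principle on $\mathcal S$ with speed $n$ and good rate function $I_{\theta,\sigma}$. The estimator $\hat\theta$ satisfies it on $\mathbf R^P$ with good rate function $J(a)=\inf\{I_{\theta,\sigma}(s):\hat\theta(s)=a\}$.*

*(b) For stable $a$,*

$$J(a)=\frac12\min_{v:\,\Gamma_a(v)>0}\log\Big\{\big[1+(a-\theta)'\Gamma_a(v)(a-\theta)\big]\big[1+v'\Gamma_a(v)^{-1}v\big]\Big\}.\tag{7}$$

*We have $J(a)\le\frac12\log\gamma$, with equality if and only if $\|H\|^2\le\gamma$. If $\|H\|^2<\gamma$, the only minimizer is $v=0$. If $\|H\|^2>\gamma$, every minimizer is non-zero.*

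Here $\frac12\log\gamma$ is the Kullback–Leibler divergence rate of the autoregression with coefficients $a$ from the true one, minimized over the innovation variance of the former.

## 4 Asymptotic Results for the Conditional Distributions

### 4.1 A Uniform Approximation

Let $F_{n,\theta,\sigma}(\cdot\,|\,p)$ be the distribution of $S_n$ given $\hat p=p$. Put

$$\pi^*_{n,\theta,\sigma}(p)=\left(\frac n{2\pi}\right)^{P+1/2}\int_{\{\hat p=p\}}e^{-nI_{\theta,\sigma}}\,d\lambda .$$

Let $F^*_{n,\theta,\sigma}(\cdot\,|\,p)$ be the probability distribution with $\lambda$-density proportional to $\mathbf 1\{\hat p=p\}e^{-nI_{\theta,\sigma}}$.

**Theorem 4.1** *Let $C$ be a compact set of stable vectors and let $0\le p\le P$. For large $n$ the approximations just defined exist for all $\theta\in C$ and $\sigma>0$, and*

$$\sup_{\theta\in C}\sup_{\sigma>0}\left\{\big\|F_{n,\theta,\sigma}(\cdot\,|\,p)-F^*_{n,\theta,\sigma}(\cdot\,|\,p)\big\|_{TV}+\left|\frac{\pi_{n,\theta,\sigma}(p)}{\pi^*_{n,\theta,\sigma}(p)}-1\right|\right\}\longrightarrow0 .$$

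Total variation distance does not increase under measurable maps. The theorem therefore applies to $\tilde\theta$, with any centering and scaling, jointly with its standard errors. Summing over $p$ gives the unconditional statement. One formula covers correct, nearly correct and grossly incorrect models.

### 4.2 Limiting Conditional Distributions

Let $\mathcal S_p=\{s\in\mathcal S:\hat\theta(s)\in M_p\}$. For stable $\theta$ define

$$E_p(\theta)=\min_{\mathcal S_p}I_{\theta,\sigma},\qquad K_p(\theta)=\min_{\mathcal S_p\cap\{v=0\}}I_{\theta,\sigma}=\min_{a\in M_p\text{ stable}}\frac12\log\int\left|\frac{A_\theta}{A_a}\right|^2 .\tag{8}$$

The minima exist by Lemma A.2, and they do not depend on $\sigma$. Clearly $E_p\le K_p$, and $E_p(\theta)>0$ exactly when $p<p_0(\theta)$. Let $\mathcal M_p$ be the compact set on which the first minimum is attained.

**Theorem 4.2** *Let $\theta$ be stable and $0\le p\le P$. For every open $U\supseteq\mathcal M_p$, the probability $P_{n,\theta,\sigma}(S_n\notin U\,|\,\hat p=p)$ tends to zero exponentially fast.*

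To describe fluctuations, put $T=(T_{p+1},\dots,T_P)'$, $\tau=T/\sqrt{n-P}$ and $u=(\hat\theta(p),\Omega,v)$. Near a point of $\mathcal S_p$ with stable $\hat\theta$, the pair $(u,\tau)$ is a smooth coordinate system in which $\mathcal S_p=\{\tau=0\}$; see Appendix C.

**Corollary 4.3** *Consider sequential testing with fixed critical values. Let $\theta$ be stable and $1\le p<p_0(\theta)$. Suppose that $\mathcal M_p$ consists of one point $s^*$ up to the sign of $v$, that $a^*=\hat\theta(s^*)$ is stable with $a_p^*\ne0$, and that the Hessian $I_{uu}$ of $I=I_{\theta,\sigma}$ at $s^*$ is positive definite. Then, conditional on $\hat p=p$,*

$$\sqrt n\big(\hat\theta(p)-(a_1^*,\dots,a_p^*)'\big)-\Lambda T\ \xrightarrow{d}\ N(0,V).$$

*Here $V$ is the leading $p\times p$ block of $I_{uu}^{-1}$, and $\Lambda$ consists of the first $p$ rows of $-I_{uu}^{-1}I_{u\tau}$. If $I_{\tau_j}(s^*)\ne0$, then $T_j\to-c_j\operatorname{sign}I_{\tau_j}(s^*)$ in conditional probability.*

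### 4.3 One, Two and Three Omitted Lags

Let

$$B_n=\sum_{t=n-P+1}^ny_t^2\Big/\sum_{t=1}^ny_t^2=|v|^2/r_0 .$$

For stable $\theta$ this is $O_p(1/n)$ unconditionally. We say that selecting $p$ *forces a burst* if $P_{n,\theta,\sigma}(B_n\ge\varepsilon\,|\,\hat p=p)\to1$ for some $\varepsilon>0$. We say that there is *no burst* if $B_n\to0$ in conditional probability. By Theorem 4.2, the inequality $E_p(\theta)<K_p(\theta)$ forces a burst.

**Theorem 4.4**

*(a) Let $\theta$ be stable with $p_0(\theta)=p+1$, and put $\vartheta=\theta_{p+1}$. Then*

$$E_p(\theta)=K_p(\theta)=\tfrac12\log(1+\vartheta^2).$$

*There is no burst, and $\hat\theta(p)\to\mu(p)$ in probability conditional on $\hat p=p$. If $p\ge1$ and $\mu_p(p)\neq0$, then for sequential testing with fixed critical values, conditional on $\hat p=p$,*

$$\sqrt n\big(\hat\theta(p)-\mu(p)\big)\ \xrightarrow{d}\ N\big(0,\,(1+\vartheta^2)(I_p-\vartheta R)^{-2}\Sigma_p^{-1}\big).\tag{9}$$

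*Here $R$ reverses the order of coordinates, and $\Sigma_p$ is the $p\times p$ autocovariance matrix of the stationary autoregression with coefficients $\mu(p)$ and unit innovation variance.*

*(b) Let $1\le p\le P-2$ and $A_\theta(z)=1-\eta z^{p+1}-\eta z^{p+2}$. For every sufficiently small $\eta>0$,*

$$\mu_1(p)>\eta^2/2,\qquad\text{but}\qquad P_{n,\theta,\sigma}\big(\tilde\theta_1<-\eta^2/2\,\big|\,\hat p=p\big)\to1 .$$

*(c) Let $0\le p\le P-3$ and $A_\theta(z)=(1-\rho z)^{p+3}$. For every $\rho<1$ sufficiently close to one, $E_p<K_p$ holds in a neighbourhood of $\theta$. Throughout this neighbourhood, selecting $p$ forces a burst.*

*(d) Let $\theta$ be stable, and let $H_\theta=(\theta_{i+j-1})_{1\le i,j\le P}$ with $\theta_j=0$ for $j>P$. Selecting order zero forces a burst if $\|H_\theta\|^2>1+|\theta|^2$. There is no burst if $\|H_\theta\|^2<1+|\theta|^2$.*

Even in case (a) the conventional covariance matrix $\Sigma_p^{-1}$ is wrong. For $p=1$ it must be multiplied by $(1+\vartheta^2)/(1-\vartheta)^2$, which can be arbitrarily large. In case (b), every interval of vanishing length around $\tilde\theta_1$ has conditional coverage tending to zero for the pseudo-true value. Neither effect occurs with non-stochastic regressors; compare Leeb and Pötscher (2003, Corollary 4.5(c)).

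## 5 Asymptotic Results for the Selection Probabilities

Define the modified rule $\check p$ by $\check p=\hat p$ if $\ell\le n^{-1/2}$, and $\check p=P$ otherwise. Part (b) below is the usual Stein bound, included to identify the benchmark.

**Theorem 5.1** *Let $\theta$ be stable and $p<p_0(\theta)$.*

*(a) Both $-n^{-1}\log P_{n,\theta,\sigma}(\hat p=p)$ and $-n^{-1}\log P_{n,\theta,\sigma}(\hat p\le p)$ converge to $E_p(\theta)$.*

*(b) Let $\bar p$ be any order estimator such that $\liminf_nP_{n,\theta',\sigma'}(\bar p\le p)>0$ for all stable $\theta'\in M_p$ and all $\sigma'>0$. Then*

$$\limsup_n\,-n^{-1}\log P_{n,\theta,\sigma}(\bar p\le p)\le K_p(\theta).$$

*(c) Both $\hat p$ and $\check p$ satisfy the hypothesis of (b), and they agree with probability tending to one at every stable parameter. Moreover,*

$$-n^{-1}\log P_{n,\theta,\sigma}(\check p\le p)\to K_p(\theta).$$

Thus $\check p$ has the optimal exponent at every stable parameter and every incorrect order. By Theorem 4.4(c), no rule satisfying (2) has this property once $P\ge3$. The loss can be arbitrarily large.

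**Corollary 5.2** *Let $A_\theta(z)=\sum_{j=0}^P\rho^jz^j$ with $0<\rho<1$. Then $\theta$ is stable and*

$$E_0(\theta)<\log4,\qquad K_0(\theta)=\tfrac12\log\sum_{j=0}^P\rho^{2j}.$$

*In particular, the infimum of $E_0/K_0$ over all $P$ and all stable $\theta\neq0$ is zero.*

This example is the truncated autoregressive representation of the moving average $\epsilon_t-\rho\epsilon_{t-1}$.

## 6 Remarks and Extensions

**Remark 6.1** For $P=1$, put $x=\Gamma/\Omega$. Then $e^{2J(a)}$ is the minimum of $(1+(a-\theta)^2x)(1+a^2x)/x$ over $x>0$ with $(1-a^2)x\le1$. Hence

$$J(a)=\tfrac12\log\frac{1+\theta^2-2\theta a}{1-a^2}\quad\text{if }|a(a-\theta)|<1-a^2,$$

and $J(a)=\log|2a-\theta|$ otherwise. This agrees with the rate function found by Bercu, Gamboa and Rouault (1997) for the stationary process.

**Remark 6.2** Theorem 3.3(a) gives the large deviation principle for every continuous function of $S_n$, including the restricted least-squares and the Yule–Walker estimators. By Theorem 4.1, tests of a value $(\theta,\sigma)$ that are calibrated under $F^*_{n,\theta,\sigma}(\cdot\,|\,p)$ have asymptotically correct conditional level, uniformly on $C$. The calibration involves an integral of fixed dimension, however rare the selection event is.

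**Remark 6.3** (i) Our proofs use normality and the zero presample values. We do not claim that the exponents are unchanged under a random stationary start. Theorem 3.2 holds for all $\theta$, but the later results use stability to confine $S_n$ to compact subsets of $\mathcal S$.

(ii) Two omitted lags cannot force a burst when $p=0$, since then $\|H_\theta\|^2\le\theta_1^2+2\theta_2^2<1+|\theta|^2$. We have not determined whether they can when $p\ge1$.

## 7 Conclusion

For a stable Gaussian autoregression started at zero, the distribution of the post-model-selection estimator has an explicit, locally uniform approximation conditional on any selected lag order. The qualitative conclusions known for fixed regressors do not carry over. Underfitting changes the variance of the estimator, can change its limit, and can be caused by an end-of-sample burst. Such bursts are the sole reason why the usual least-squares rules can miss the optimal underfitting exponent: a check on the terminal leverage restores it.

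## A Auxiliary Lemmata

Multiplying the data by $t>0$ maps $(r,v)$ to $(t^2r,tv)$. This map preserves $\lambda$, $\hat\theta$, $\ell$ and $\hat p$, and it preserves (5) if $\sigma$ is replaced by $t\sigma$. Except in the proof of Theorem 3.2 we may therefore take $\sigma=1$, and we write $I=I_{\theta,1}$.

Let $N=\Omega+(\hat\theta-\theta)'\Gamma(\hat\theta-\theta)$. This is the quadratic form $G$ evaluated at the coefficient vector of $A_\theta$. Once Lemma 3.1 is proved, we have

$$I=\tfrac12(N-1-\log\omega),\qquad \min_{t>0}I(t^2r,tv)=\tfrac12\log(N/\omega).\tag{10}$$

Let $\mathcal W$ be the algebra of real power series with finite norm $|h|_1=\sum_j|h_j|$. A *pair* $(f,w)$ consists of a positive continuous function on the unit circle with $f(\bar z)=f(z)$, and a square-summable real sequence $(w_t)_{t\le0}$. Put $(hw)_t=\sum_jh_jw_{t-j}$, and define an inner product on $\mathcal W$ by

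$$\langle h,k\rangle=\int h\bar kf+\sum_{t\le0}(hw)_t(kw)_t .$$

Then $\langle h,k\rangle=\langle zh,zk\rangle+(hw)_0(kw)_0$. Hence the Gram matrix of $1,z,\dots,z^P$ equals $G(s)$ for a point $s\in\mathcal S$ with $v_i=w_{1-i}$. Furthermore,

$$\|hk\|\le|k|_1\|h\|,\qquad\omega(s)\ge\exp\int\log f.\tag{11}$$

The first inequality holds because multiplication by $z$ is a contraction. For the second, $\omega$ is the minimum of $\|h\|^2$ over monic $h$ of degree $P$. Such $h$ satisfy $\int\log|h|\ge0$, so Jensen's inequality gives the bound.

The structure (3) and the stability of the backward fit are familiar in adaptive filtering; see Friedlander, Morf, Kailath and Ljung (1979) and Regalia (1992). We prove what we need.

**Proof of Lemma 3.1:** Schur complements give $\det G=\Omega\det\Gamma=\omega\det(\Gamma+vv')$, so $\omega=\Omega/(1+\ell)$. The backward normal equations give $\Gamma=F\Gamma^+F'+\omega e_Pe_P'$. Therefore

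$$\Gamma^+=F\Gamma^+F'+\omega e_Pe_P'+vv'.$$

Suppose $x^*F=\zeta x^*$ with $x\neq0$. The form of $F$ implies $x_P\ne0$. Thus $(1-|\zeta|^2)x^*\Gamma^+x\ge\omega|x_P|^2>0$, so $b\in\mathcal B$. Iteration gives (4). Since $(\Gamma^+,b,\omega)$ determines $G$, the map is injective, and its inverse is given by smooth formulas.

Conversely, given $(b,\omega,v)$ with $b\in\mathcal B$, put $f=\omega/|\beta|^2$. Define $w$ by $w_{1-i}=v_i$ for $1\le i\le P$ and $(\beta w)_t=0$ for $t\le0$. This sequence decays geometrically. The polynomial $z^P\beta(1/z)$ has no zero in the closed disc and equals one at the origin. Consequently, for $k\ge0$,

$$\langle z^k\beta,z^i\rangle=\omega\int\frac{z^{k+P-i}}{z^P\beta(1/z)}=\begin{cases}0,&0\le i<k+P,\\ \omega,&i=k+P.\end{cases}\tag{12}$$

The case $k=0$ shows that the point generated by $(f,w)$ has coordinates $(b,\omega,v)$. □

We call the pair just constructed the *canonical pair* of $s$, and we call $A_{\hat\theta(s)}$ the *fitted polynomial*.

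**Lemma A.1** *Let $s$ be a point of the space $\mathcal S$ for some maximal lag $Q$, possibly different from $P$. Let $A$ be its fitted polynomial, $(f,w)$ its canonical pair, and $\|\cdot\|$ the associated norm. Let $k\in\mathcal W$ satisfy $k(0)=1$ and have no zero on the unit circle. Suppose that $\tilde A=A/k$ is a polynomial of degree at most $P$. Then the point $\tilde s\in\mathcal S$ generated by $(|k|^2f,kw)$ has fitted polynomial $\tilde A$, and*

$$\omega(\tilde s)\ge\omega(s),\qquad N(\tilde s)=\|A_\theta k\|^2 .$$

**Proof:** The normal equations state that $\langle A,z^j\rangle=0$ for $1\le j\le Q$. For $j>Q$, the monomial $z^j$ is $z^{j-Q}\beta$ plus a combination of $z^{j-Q},\dots,z^{j-1}$. By (12) and induction, $\langle A,z^j\rangle=0$ for all $j\ge1$.

The new inner product of $h_1$ and $h_2$ is $\langle h_1k,h_2k\rangle$. Since $\langle\tilde Ak,z^jk\rangle=\langle A,z^jk\rangle=0$ for $j\geq1$, the new fitted polynomial is $\tilde A$. The formula for $N$ is immediate. The bound on $\omega$ follows from (11), because $\int\log|k|\ge0$ and $\int\log f=\log\omega(s)$. □

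**Lemma A.2** *Let $C$ be a compact set of stable vectors, and let $\mathcal K_M=\{s\in\mathcal S:r_0\le M,\ \omega\ge1/M\}$.*

*(a) $\mathcal K_M$ is compact, and $\inf\{I(s):s\notin\mathcal K_M,\ \theta\in C\}\to\infty$ as $M\to\infty$.*

*(b) For every $L>0$ there is an $M$ such that, for all large $n$ and all $\theta\in C$,*

$$P_{n,\theta,1}(S_n\notin\mathcal K_M)\le e^{-Ln},\qquad n^{P+1/2}\int_{\mathcal S\setminus\mathcal K_M}e^{-nI}d\lambda\le e^{-Ln}.$$

**Proof:** (a) We have $G_{ii}\le r_0$ and $\omega+|v|^2\le G_{PP}+|v|^2=r_0$. The canonical pair satisfies $f\ge4^{-P}\omega$, so all eigenvalues of $G$ are at least $4^{-P}\omega$. These facts give compactness. By (11),

$$r_0=\|1\|^2\le|1/A_\theta|_1^2\,N .$$

Hence there is a $d>0$ such that, for $\theta\in C$,

$$N\ge dr_0,\qquad 2I\ge dr_0-1-\log\omega .\tag{13}$$

Together with $\omega\le r_0$ this proves (a).

(b) Since $nN(S_n)=\sum\epsilon_t^2$, (13) and a chi-square tail bound give an $M_1$ with $P_{n,\theta,1}(r_0>M_1)\le e^{-(L+1)n}$.

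Now fix $\delta>0$. On $\{r_0\le M_1\}$ the matrix $G$ is bounded. As $\mathcal B$ is bounded, there is a finite set of monic polynomials $h$ of degree $P$, independent of $n$, with the following property. On $\{r_0\le M_1,\ \omega<\delta\}$, at least one of them satisfies $\sum_{t=1}^n(hy)_t^2\le4\delta n$.

For each such $h$, the linear map

$$y\mapsto\big((hy)_{P+1},\dots,(hy)_n,\ y_{n-P+1},\dots,y_n\big)$$

has determinant one. It sends the event in question into the product of an $(n-P)$-dimensional ball of radius $2\sqrt{\delta n}$ and a $P$-dimensional ball of radius $\sqrt{M_1n}$. The density of $y$ is at most $(2\pi)^{-n/2}$, and an $m$-dimensional ball of radius $x$ has volume at most $(2\pi ex^2/m)^{m/2}$. The probability of $\{r_0\le M_1,\ \omega<\delta\}$ is therefore at most $(4e\delta)^{n/2}e^{o(n)}$, uniformly in $\theta$. Taking $\delta$ small proves the first bound.

For the second, note that $\det\Gamma^\circ\ge\omega^P$ and $\det\Gamma^+\le r_0^P$. The density of $\lambda$ in the coordinates $(b,\omega,v)$ is thus at most $\omega^{-1-P}r_0^{P/2}$. By (13), its product with $e^{-(2P+2)I}$ is at most a constant times $e^{-d(\omega+|v|^2)}$. Hence $\int_{\mathcal S}e^{-(2P+2)I}d\lambda$ is bounded on $C$. Apply (a) to the remaining factor $e^{-(n-2P-2)I}$. □

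By part (a), the minima in (8) can locally in $\theta$ be taken over one fixed compact set. In particular, $E_p$ and $K_p$ are continuous.

## B Proofs for Section 3

**Proof of Theorem 3.2:** *Step 1: a backward process.* Fix $s=(r,v)\in\mathcal S$ with coordinates $(b,\omega,v)$. Let $\eta_0,\dots,\eta_{n-1}$ be independent $N(0,\omega)$, and put

$$X_0=\sqrt n\,v,\qquad X_{k+1}=FX_k+e_P\eta_k .$$

Writing $X_k=(y_{n-k},\dots,y_{n-k-P+1})'$ defines a sequence $y_n,\dots,y_{1-P}$. Let $Z_n$ be the density of $X_n$ at zero. Let $Q_{n,s}$ be the Gaussian conditional law of $x=(y_1,\dots,y_{n-P})'$ given $X_n=0$. Denote by $\hat r$ the vector of sample autocovariances formed from $x$ and the fixed terminal values. Identifying $\beta$ with its coefficient vector, $Q_{n,s}$ has Lebesgue density

$$Z_n^{-1}(2\pi\omega)^{-n/2}\exp\{-n\,\beta'G(\hat r,v)\beta/(2\omega)\}.\tag{14}$$

To prove local uniformity, we let $s$ depend on $n$ and converge to a point of $\mathcal S$, suppressing this in the notation. Then $\|F^k\|\le C_0\varrho^k$ for fixed $C_0$ and $\varrho<1$. The mean of $X_n$ tends to zero and its covariance matrix tends to $\Gamma^\circ$. Thus

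$$Z_n\sim(2\pi)^{-P/2}(\det\Gamma^\circ)^{-1/2}.\tag{15}$$

*Step 2: a central limit theorem.* First consider the process without conditioning. Write $X_k=\sqrt nF^kv+\xi_k$, where $\xi_k$ is the stable Gaussian recursion started at zero. Sums below run over $0\le k<n$. We have $n^{-1}\sum\xi_k\xi_k'\to\Gamma^\circ$ and $n^{-1/2}\sum F^kv\xi_k'\to0$ in probability. By (4), $n^{-1}\sum X_kX_k'\to\Gamma^+$. Next,

$$n^{-1/2}\sum X_k\eta_k=\sum F^kv\,\eta_k+n^{-1/2}\sum\xi_k\eta_k .$$

Up to an error vanishing in $L_2$, the first sum on the right may be restricted to $k<\sqrt n$. It is normal, with limiting covariance matrix $\omega(\Gamma^+-\Gamma^\circ)$.

In the second sum, and in $n^{-1/2}\sum(\eta_k^2-\omega)$, all terms involving some $\eta_k$ with $k<\sqrt n$ may be deleted, again with vanishing $L_2$ error. What remains is independent of the truncated first sum. Its martingale differences, before scaling, have bounded fourth moments. By the martingale central limit theorem it is asymptotically normal with covariance matrix $\operatorname{diag}(\omega\Gamma^\circ,2\omega^2)$.

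The backward least-squares estimators satisfy $\hat b-b=(\sum X_kX_k')^{-1}\sum X_k\eta_k$ and $\hat\omega=n^{-1}\sum\eta_k^2+O_p(1/n)$. Hence

$$\sqrt n(\hat b-b,\ \hat\omega-\omega)\xrightarrow{d}N(0,W),\qquad W=\operatorname{diag}\big(\omega(\Gamma^+)^{-1},2\omega^2\big).\tag{16}$$

The conditioned process is obtained by subtracting $\operatorname{Cov}(X_k,X_n)\operatorname{Var}(X_n)^{-1}X_n$ from $X_k$. This correction has $L_2$ norm $O(\varrho^{n-k})$, while $X_k$ has $L_2$ norm $O(1+\sqrt n\varrho^k)$. The sample moment matrix of $(y_t,\dots,y_{t-P})$ therefore changes by $O_p(1/n)$. So (16) also holds under $Q_{n,s}$.

Let $D=\partial r/\partial(b,\omega)$ at fixed $v$. It is non-singular by Lemma 3.1. The delta method gives $\sqrt n(\hat r-r)\to N(0,DWD')$ in distribution under $Q_{n,s}$.

*Step 3: a local limit theorem.* By (14), the inverse of the covariance matrix $\Xi$ of $x$ under $Q_{n,s}$ is the Toeplitz matrix with symbol $|\beta|^2/\omega$. Its eigenvalues are bounded away from zero and infinity.

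For $\psi\in\mathbf R^{P+1}$, the quadratic part of $n\psi'\hat r$ as a function of $x$ is $x'\Psi x$. Here $\Psi$ is the symmetric banded Toeplitz matrix with diagonal $\psi_0$ and off-diagonals $\psi_j/2$. The eigenvalues $\nu_i$ of $\Xi^{1/2}\Psi\Xi^{1/2}$ thus satisfy

$$\max_i\nu_i^2\le d_1|\psi|^2,\qquad\sum_i\nu_i^2\ge d_2n|\psi|^2,$$

with fixed $d_1,d_2>0$. For standard normal $\zeta$ and real $\nu,\nu'$ we have $|Ee^{i(\nu\zeta^2+\nu'\zeta)}|\le(1+4\nu^2)^{-1/4}$. Diagonalization and concavity of the logarithm now give

$$\big|Ee^{i\sqrt n\psi'\hat r}\big|\le\prod_i(1+4\nu_i^2/n)^{-1/4}\le(1+4d_1|\psi|^2/n)^{-nd_2/(4d_1)}.$$

The right-hand side decreases in $n$ and is integrable for large $n$. By Fourier inversion, $\hat r$ has a continuous density $q_{n,s}$. Dominated convergence and Step 2 give

$$q_{n,s}(r)\sim(n/2\pi)^{(P+1)/2}\,|\det D|^{-1}(\det W)^{-1/2}.\tag{17}$$

*Step 4: change of measure.* Consider the image of Lebesgue measure under $x\mapsto\hat r$, at fixed $v$. Apply Step 3 with $b=0$ and $\omega=1$, where the bound on the characteristic function does not depend on $v$. By (14), for all large $n$ this image has a continuous density $m_n(\cdot\,|\,v)$, jointly measurable in $(r,v)$ by the inversion formula.

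Continuous versions of a density are unique. We may therefore evaluate $m_n(r|v)$ by using (14) with the coordinates of $s=(r,v)$ itself. Since $\beta'G(s)\beta=\omega$,

$$m_n(r|v)=q_{n,s}(r)\,Z_n\,(2\pi e\omega)^{n/2}.$$

Under (1), $y$ has density $(2\pi\sigma^2)^{-n/2}e^{-nN/(2\sigma^2)}$. The Lebesgue density of $S_n$ is consequently

$$n^{P/2}q_{n,s}(r)\,Z_n\,e^{-nI_{\theta,\sigma}(s)} .$$

The factor in front of the exponential is free of $(\theta,\sigma)$. Passing to the coordinates $(b,\omega,v)$ multiplies it by $|\det D|$. Substituting (15) and (17) yields (6). □

**Proof of Theorem 3.3:** (a) The function $I$ is continuous, and $\lambda$ is finite on compact sets and positive on non-empty open sets. Theorem 3.2 therefore gives the lower bound for open sets and the upper bound for compact sets. Lemma A.2 gives exponential tightness and compact level sets. The statement for $\hat\theta$ follows by the contraction principle.

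(b) If $\hat\theta(s)=a$, the forward normal equations and (3) give

$$\Gamma+vv'=\Phi\Gamma\Phi'+\Omega e_1e_1'.\tag{18}$$

For stable $a$ and $\Omega=1$, the unique solution is $\Gamma=\Gamma_a(v)$. Conversely, suppose $\Gamma=\Gamma_a(v)$ is positive definite. Bordering it with the first row $(1+a'\Gamma a,\ a'\Gamma)$ gives a positive definite matrix that satisfies (3), with $\hat\theta=a$ and $\Omega=1$. Hence (7) follows from (10).

Put $\delta=a-\theta$, so that $g_j=\delta'\Phi^{j-1}e_1$ for $j\ge1$. Then $H=\mathcal O\mathcal C$, where $\mathcal O$ has rows $\delta'\Phi^k$ and $\mathcal C$ has columns $\Phi^ke_1$, $k\ge0$. Since $\mathcal C\mathcal C'=\Gamma_a(0)$,

$$\|H\|^2=\max_{v\ne0}|\mathcal Ov|^2/t(v),\qquad t(v)=v'\Gamma_a(0)^{-1}v .$$

The first factor in (7) equals $\gamma-|\mathcal Ov|^2$. Since $0<\Gamma_a(v)\le\Gamma_a(0)-vv'$, we have $t(v)<1$, and the second factor is at least $1/(1-t(v))$.

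If $\|H\|^2\le\gamma$, the product is therefore at least $\gamma$, its value at $v=0$. The inequality is strict if $\|H\|^2<\gamma$ and $v\neq0$. As $v\to0$ the product equals

$$\gamma+\gamma t(v)-|\mathcal Ov|^2+O(|v|^4),$$

which takes values below $\gamma$ if $\|H\|^2>\gamma$. □

If $v=0$, then $G$ is Toeplitz, and the fitted polynomial is $z^P\beta(1/z)$. Thus $\hat\theta$ is stable and $N/\omega=\gamma$. This justifies the last equality in (8).

## C Proofs for Section 4

Put $\mathcal S_{-1}=\emptyset$.

**Lemma C.1** *For every $s\in\mathcal S_p\setminus\mathcal S_{p-1}$ there is an $\varepsilon>0$ such that, for large $n$, the ball of radius $\varepsilon/\sqrt n$ about $s$ lies in $\{\hat p=p\}$. Such points are dense in $\mathcal S_p$, and those with $v=0$ are dense in $\mathcal S_p\cap\{v=0\}$.*

**Proof:** The smooth non-negative function $\Omega_p/\Omega-1$ vanishes at $s$. It is therefore at most $c/n$ on the ball if $\varepsilon$ is small. If $p\ge1$, the ratio $\Omega_{p-1}/\Omega$ is bounded away from one near $s$. Now (2) gives $\hat p=p$ on the ball.

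If the fitted polynomial of $s\in\mathcal S_p$ has degree $q<p$, apply Lemma A.1 with $k=1/(1-\eta z^{p-q})$ and small $\eta\neq0$. The new fitted polynomial has degree $p$, and $\tilde s\to s$ as $\eta\to0$. If $v=0$, then $w=0$, so the new point also has $v=0$. □

These balls have $\lambda$-measure of order $n^{-P-1/2}$. By Theorem 3.2, for each $s\in\mathcal S_p\setminus\mathcal S_{p-1}$ and uniformly over bounded sets of $\theta$,

$$\min\{\pi_{n,\theta,1}(p),\ \pi^*_{n,\theta,1}(p)\}\ge\exp\{-nI(s)-o(n)\}.\tag{19}$$

**Proof of Theorem 4.1:** The set $\mathcal S_p$ contains the point where $G$ is the identity, so (19) applies at some $s$. Hence both $\pi$ and $\pi^*$ are eventually at least $e^{-L_0n}$ on $C$, for some $L_0$. Apply Lemma A.2(b) with $L=L_0+1$. For both measures, the fraction of the mass of $\{\hat p=p\}$ lying outside $\mathcal K_M$ is at most $e^{-n}$. On $\mathcal K_M$ the ratio of their densities is $\kappa_n$, which tends to one uniformly. Both assertions follow. □

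**Proof of Theorem 4.2:** By (19) and Lemma C.1,

$$\liminf_n n^{-1}\log\pi_{n,\theta,1}(p)\ge-E_p(\theta).\tag{20}$$

Let $\mathcal F$ be closed in $\mathcal S$. By (2), every limit point of a sequence $s_n\in\mathcal F\cap\mathcal K_M\cap\{\hat p=p\}$ satisfies $\Omega_p=\Omega$, and so lies in $\mathcal F\cap\mathcal S_p$. Theorem 3.2 and Lemma A.2, with $M\to\infty$, give

$$\limsup_n n^{-1}\log P_{n,\theta,1}(S_n\in\mathcal F,\ \hat p=p)\le-\inf_{\mathcal F\cap\mathcal S_p}I.\tag{21}$$

For $\mathcal F=\mathcal S\setminus U$ the infimum exceeds $E_p(\theta)$, since $I$ has compact level sets. □

**Proof of Corollary 4.3:** By (18), $(\hat\theta,\Omega,v)$ are smooth coordinates where $\hat\theta$ is stable. The omitted-variables formula expresses $\hat\theta_j(j)$ as $\hat\theta_j$ plus a combination of $\hat\theta_{j+1},\dots,\hat\theta_P$ with smooth coefficients. Also, $\tau_j$ is a smooth positive multiple of $\hat\theta_j(j)$. On $\mathcal S_p$, the derivative of $\tau$ with respect to $(\hat\theta_{p+1},\dots,\hat\theta_P)$ is therefore triangular and non-singular. There we also have $\tau=0$ and $\hat\theta(p)=(\hat\theta_1,\dots,\hat\theta_p)'$. Thus $(u,\tau)$ are local coordinates.

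By Theorem 4.2 and the symmetry $y\mapsto-y$, we may restrict $u$ to a small ball about $u^*=u(s^*)$. Since $a_p^*\ne0$, the condition $|T_p|\ge c_p$ holds there for large $n$. The selection event is then the box $|\tau_j|<c_j/\sqrt{n-P}$, $j>p$.

For $\tau$ in this box, $I(\cdot,\tau)$ is uniformly strongly convex on the ball. By the implicit function theorem its minimizer is

$$u(\tau)=u^*-I_{uu}^{-1}I_{u\tau}\tau+O(1/n).$$

Substitute $u=u(\tau)+h/\sqrt n$ in (6). The density of $\lambda$ is continuous and positive, and strong convexity supplies a Gaussian dominating function. Hence the distribution of $h$ given $\tau$ tends to $N(0,I_{uu}^{-1})$, uniformly over the box. This proves the first assertion.

The same substitution shows that the density of $T$ on its box is proportional to $\exp\{-\sqrt n\,I_\tau(s^*)'T+O(1)\}$. This proves the second. □

**Proof of Theorem 4.4:** (a) Let $s\in\mathcal S_p$ have fitted polynomial $A$, and use its canonical inner product. Let $h$ be the monic polynomial of degree $p+1$ that is orthogonal to all polynomials of lower degree. Then

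$$\langle A,h\rangle=0,\qquad\langle A_\theta,A\rangle=\|A\|^2=\Omega,\qquad\langle A_\theta,h\rangle=-\vartheta\|h\|^2 .$$

Also $\|h\|^2\ge\|z^{P-p-1}h\|^2\ge\omega$. Bessel's inequality gives

$$N/\omega\ \ge\ (\Omega+\vartheta^2\|h\|^2)/\omega\ \ge\ 1+\vartheta^2+\ell .\tag{22}$$

The value $1+\vartheta^2$ can occur only if $v=0$. In that case $G$ is Toeplitz, $h=z^{p+1}A(1/z)$, and $\|h\|^2=\omega$. The value is then attained exactly when

$$A_\theta(z)=A(z)-\vartheta z^{p+1}A(1/z).$$

This is the Levinson–Durbin recursion. As $|\vartheta|<1$, its unique solution is the stable polynomial with coefficients $\mu(p)$. Thus $\mathcal M_p$ is a single point, and (10) and Theorem 4.2 prove everything except (9).

We verify the remaining hypothesis of Corollary 4.3 and compute $\Lambda$ and $V$. In the coordinates $(u,\tau)$, the function $I$ is even in $v$. Mixed second derivatives between $v$ and the other coordinates therefore vanish at $s^*$. The $v$-block of the Hessian is positive definite by (22). For the other blocks we may set $v=0$.

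Let $A$ now be the fitted polynomial of order $p$, and put $\Delta=(I_p-\vartheta R)(\hat\theta(p)-\mu(p))$. Then

$$A_\theta(z)=A(z)-\vartheta z^{p+1}A(1/z)+\sum_{j=1}^p\Delta_jz^j .$$

Since $G$ is Toeplitz, the last sum is orthogonal to the first two terms. Therefore

$$\frac N\Omega=(1+|\tau|^2)\left(1+\vartheta^2-\frac{2\vartheta\tau_{p+1}}{\sqrt{1+|\tau|^2}}+\Delta'\hat\Sigma\Delta\right),$$

where $\hat\Sigma=(G_{ij})_{1\le i,j\le p}/\Omega_p$ equals $\Sigma_p$ at $s^*$. For every $\tau$ the minimizing $\hat\theta(p)$ is $\mu(p)$, so $\Lambda=0$.

The function $I$ has a positive second derivative in $\Omega$, and minimizing over $\Omega$ leaves $\frac12\log(N/\Omega)$. At $s^*$ the Hessian of the latter in $\hat\theta(p)$ is

$$(I_p-\vartheta R)\Sigma_p(I_p-\vartheta R)/(1+\vartheta^2).$$

This matrix is positive definite, and its inverse is $V$. Since $R$ commutes with $\Sigma_p$, (9) follows.

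(b) The stationary process has variance $1+O(\eta^2)$. Its autocovariance is $\eta^2+O(\eta^3)$ at lag one and $O(\eta^3)$ at lags $2,\dots,p$. This is seen by expanding $1/A_\theta$. Hence $\mu_1(p)=\eta^2+O(\eta^3)$.

By Lemma A.2(a), as $\eta\to0$ the set $\mathcal M_p$ shrinks to the unique minimizer for $\theta=0$. At all its points, $a=\hat\theta$ is therefore small, and $\|H\|\le\sum_{j\ge1}|g_j|<1$. Theorem 3.3(b) gives $v=0$. Thus $a$ minimizes $\int|A_\theta/A_a|^2$ over the stable part of $M_p$.

The gradient of this function of $(a_1,\dots,a_p)$ at zero is twice the vector of Fourier coefficients of $|A_\theta|^2$ at lags $1,\dots,p$, that is, $(2\eta^2,0,\dots,0)'$. Its Hessian tends to $2I_p$ as $(a,\eta)\to0$. Consequently $a_1=-\eta^2(1+o(1))$ uniformly on $\mathcal M_p$. Apply Theorem 4.2.

(c) For maximal lag three, take $r=(1,0,0,0)'$ and $v=(\frac12,-\frac14,0)'$. Then

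$$G=\begin{pmatrix}1&0&0&0\\0&3/4&1/8&0\\0&1/8&11/16&1/8\\0&0&1/8&11/16\end{pmatrix}.$$

The successive pivots are $1,\ \frac34,\ \frac23,\ \frac{85}{128}$. So $G$ is positive definite and $\omega=85/128$. The fitted polynomial is $1$, and $\|(1-z)^3\|^2=93/8$.

Lemma A.1 with $k=(1-\rho z)^{-p}$ gives a point of $\mathcal S_p$ with $N=\|(1-\rho z)^3\|^2$. By (10),

$$\limsup_{\rho\uparrow1}e^{2E_p(\theta)}\le\frac{93}8\cdot\frac{128}{85}=\frac{1488}{85}<18 .$$

Next let $a\in M_p$ be stable. Each real linear factor of $A_a$ is a convex combination of $1+z$ and $1-z$. Each real quadratic factor is a convex combination of $(1+z)^2$, $(1-z)^2$ and $1-z^2$. Hence $|A_a(z)|\le|1-z|^p$ on the half-circle $\operatorname{Re}z\le0$. Restricting the integral in (8) to this half-circle gives

$$\liminf_{\rho\uparrow1}e^{2K_p(\theta)}\ge\frac1{2\pi}\int_{\pi/2}^{3\pi/2}(2-2\cos x)^3dx=10+\frac{88}{3\pi}>19 .$$

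Thus $E_p<K_p$ for $\rho$ near one, and by continuity also in a neighbourhood of $\theta$. There $|v|^2/r_0$ is bounded away from zero on the compact set $\mathcal M_p$, and Theorem 4.2 gives the burst.

(d) Apply Theorem 3.3(b) with $a=0$, for which $\gamma=1+|\theta|^2$ and $\|H\|=\|H_\theta\|$. Then apply Theorem 4.2. □

## D Proofs for Section 5

**Proof of Theorem 5.1:** (a) Combine (20) with (21) for $\mathcal F=\mathcal S$. The statement about $\{\hat p\le p\}$ follows because $E_j\ge E_p$ for $j\le p$.

(b) Let $s'\in\mathcal S_p\cap\{v=0\}$ attain $K_p(\theta)$. Put $\theta'=\hat\theta(s')$, which is stable, and $\sigma'^2=\Omega(s')$. By (5) and (18), $s'$ is the only zero of $I_{\theta',\sigma'}$. Theorem 3.3(a) implies $S_n\to s'$ in $P_{n,\theta',\sigma'}$-probability. Hence, in that probability,

$$n^{-1}\log\frac{dP_{n,\theta',\sigma'}}{dP_{n,\theta,\sigma}}=I_{\theta,\sigma}(S_n)-I_{\theta',\sigma'}(S_n)\to K_p(\theta).$$

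For every $\varepsilon>0$ it follows that

$$P_{n,\theta,\sigma}(\bar p\le p)\ge e^{-n(K_p(\theta)+\varepsilon)}\big(P_{n,\theta',\sigma'}(\bar p\le p)-o(1)\big).$$

(c) At a stable parameter, $\ell=O_p(1/n)$, so the two rules agree with probability tending to one. At a stable parameter in $M_p$, the statistic $n(\Omega_p/\Omega-1)$ has its classical $\chi^2_{P-p}$ limit. By (2), both rules satisfy the hypothesis of (b).

For $j\le p<P$ we have $\{\check p=j\}=\{\hat p=j,\ \ell\le n^{-1/2}\}$. In the proof of (21) all limit points now satisfy $v=0$. This gives the upper bound $e^{-nK_p(\theta)+o(n)}$ for $P_{n,\theta,\sigma}(\check p\le p)$. For the matching lower bound, use the balls of Lemma C.1 about points with $v=0$. On these balls $\ell=O(1/n)$, so they eventually lie in $\{\check p=p\}$. □

**Proof of Corollary 5.2:** All zeros of $A_\theta$ have modulus $1/\rho$, and the value of $K_0$ follows from (8).

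For maximal lag one, take $r=(1+\rho^2,\rho)'$ and $v=\rho$. The fitted polynomial is $1-\rho z$, and $\omega=1/(1+\rho^2)$. Lemma A.1 with $k=1-\rho z$ gives a point of $\mathcal S_0$. At this point, by (11),

$$N=\|1-\rho^{P+1}z^{P+1}\|^2\le4(1+\rho^2).$$

Hence $e^{2E_0(\theta)}\le4(1+\rho^2)^2<16$. On the other hand, $K_0(\theta)\to\frac12\log(P+1)$ as $\rho\uparrow1$, and this is unbounded in $P$. □

## References

BERCU, B., F. GAMBOA, AND A. ROUAULT (1997): "Large deviations for quadratic forms of stationary Gaussian processes," *Stochastic Process. Appl.*, **71**, 75–90.

BOUCHERON, S., AND E. GASSIAT (2006): "Error exponents for AR order testing," *IEEE Trans. Inform. Theory*, **52**, 472–488.

BRYC, W., AND A. DEMBO (1997): "Large deviations for quadratic functionals of Gaussian processes," *J. Theoret. Probab.*, **10**, 307–332.

DANIELS, H. E. (1956): "The approximate distribution of serial correlation coefficients," *Biometrika*, **43**, 169–185.

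DURBIN, J. (1980): "Approximations for densities of sufficient estimators," *Biometrika*, **67**, 311–333.

FRIEDLANDER, B., M. MORF, T. KAILATH, AND L. LJUNG (1979): "New inversion formulas for matrices classified in terms of their distance from Toeplitz matrices," *Linear Algebra Appl.*, **27**, 31–60.

LEEB, H., AND B. M. PÖTSCHER (2003): "The finite-sample distribution of post-model-selection estimators and uniform versus nonuniform approximations," *Econometric Theory*, **19**, 100–142.

LIEBERMAN, O. (1994): "Saddlepoint approximation for the least squares estimator in first-order autoregression," *Biometrika*, **81**, 807–811.

NEUFELD, A., R. PERRY, AND D. WITTEN (2026): "Inference conditional on selection: a review," arXiv:2604.09779.

PANIGRAHI, S. (2018): "Carving model-free inference," arXiv:1811.03142.

PHILLIPS, P. C. B. (1978): "Edgeworth and saddlepoint approximations in the first-order noncircular autoregression," *Biometrika*, **65**, 91–98.

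PÖTSCHER, B. M. (1991): "Effects of model selection on inference," *Econometric Theory*, **7**, 163–185.

RASINES, D. G., AND G. A. YOUNG (2023): "Local asymptotics of selection models with applications in Bayesian selective inference," arXiv:2311.08365.

REGALIA, P. A. (1992): "Numerical stability issues in fast least-squares adaptation algorithms," *Optical Engineering*, **31**, 1144–1152.

ZAMPARO, M., AND M. SEMERARO (2023): "Large deviations for quadratic functionals of stable Gauss–Markov chains and entropy production," *J. Math. Phys.*, **64**, 023302.
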